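# On the normal step condition of trust region methods as a constraint qualification

Claude

*Autonomous unpublished manuscript*

**Abstract** Convergence proofs for composite step trust region methods, including Zhu's proof for an algorithm with infeasibility control, assume that the normal step is no longer than a constant times the constraint violation. We ask what this inequality says about the constraints. Suppose that the Jacobian is Lipschitz continuous and that exact normal steps satisfy the inequality, with one constant, throughout a neighbourhood of a feasible point. We prove that a local error bound then holds, so the inequality is a constraint qualification. Neither a rank condition nor consistency of the linearized constraints is needed, and the constraints may have the form $c(x)\in\mathcal K$ with any closed convex set $\mathcal K$. For steps that need only attain a fixed fraction, less than one, of the optimal model decrease, the inequality can be satisfied if and only if the error bound holds. For equality constraints of class $C^{k,\alpha}$ and exact steps, we also replace the violation by its power $\gamma\in(0,1]$. The same error bound is then guaranteed if and only if $\gamma>1/2$ and $(k+\alpha)\gamma\ge2$.

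## 1 Introduction

This paper concerns the problem

$$\begin{cases}\min\ f(x)\\ \text{s.t. } c(x)\in\mathcal K,\end{cases}\tag{1}$$

where $f:\mathbb R^n\to\mathbb R$ and $c:\mathbb R^n\to\mathbb R^m$ are continuously differentiable and $\mathcal K$ is nonempty, closed and convex. Our starting point is the equality constrained case $\mathcal K=\{0\}$, but the main theorem also covers inequality and conic constraints. We write $\mathcal F$ for the feasible set, $A(x)$ for the Jacobian of $c$, and $r(x)=\operatorname{dist}(c(x),\mathcal K)$ for the constraint violation. Vector norms are Euclidean and matrix norms are spectral.

Methods of Byrd–Omojokun type [1,2] obtain a normal step $n_x$ at the point $x$ from the subproblem

$$\begin{cases}\min\ \frac12\operatorname{dist}(c(x)+A(x)v,\mathcal K)^2\\ \text{s.t. } \|v\|\le\Delta.\end{cases}\tag{2}$$

Convergence theories for composite step methods commonly use the *normal step condition*

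$$\|n_x\|\le\kappa_n\,r(x);\tag{3}$$

see, e.g., [3–5]. In the analysis of a trust region algorithm with infeasibility control, Zhu [6] assumes (3) for the solution of (2) itself. Zhu reads it as a regularity property of the Jacobian, and notes that it holds if the smallest positive singular value of $A(x)$ stays away from zero. On a neighbourhood of a point, this sufficient condition amounts to constant rank.

We ask the converse question: how much regularity does (3) force? We take (3) as a property of all points near a feasible point $x^*$. This is what is needed if (3) is to hold with one constant for every starting point near $x^*$. Our answer is that (3) forces the *local error bound*

$$\operatorname{dist}(x,\mathcal F)\le C\,r(x)\quad\text{for all $x$ near $x^*$},\tag{4}$$

also known as the metric subregularity constraint qualification.

Many routes to (4) are known. Slope criteria [7] and nonsingularity conditions [8] ask for a lower bound on the rate of descent of the violation. Other criteria restrict degenerate multipliers [9]. Closest to (3) are the regularity and quasi-regularity conditions for the Gauss–Newton method [10,11] and the assumptions of the LP-Newton method [12]. These provide a step of length $O(r)$ whose linearized violation is zero or $O(r^2)$, and iterating such steps yields (4). Condition (3) says nothing about the progress made by the step. It is satisfied by $n_x=0$ at an infeasible stationary point.

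In the opposite direction, Yamashita and Fukushima [13] and Fan and Yuan [14] showed that, for equations, (4) implies (3) for Levenberg–Marquardt steps. Behling and Iusem [15] showed that (4) makes the solution set of smooth equations locally a manifold. To our knowledge, an error bound has not previously been derived from the length of the step alone.

Our contributions are the following.

- Theorem 1 derives (4) from (3) when the Jacobian is Lipschitz continuous. It applies to exact steps and to a broad class of inexact steps, and its constants are explicit and independent of the dimensions. It yields a characterization of (4) and a converse to the step estimate of [13,14]. It also gives quadratic decrease of the violation under Gauss–Newton steps, without constant rank or consistent linearizations.
- Theorem 2 determines, for equality constraints and exact steps, all pairs of Hölder smoothness and exponent $\gamma\le1$ for which $\|n_x\|\le\kappa_nr(x)^\gamma$ implies (4).
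- Theorem 3 shows, for equality constraints with a Lipschitz Jacobian, how far Zhu's singular value condition can be relaxed if (3) is to survive reformulations $\Phi\circ c$ of the constraints.

Section 2 describes the steps we allow, and Sect. 3 proves the error bound. Section 4 treats exact steps for equality constraints. Section 5 gives examples that delimit the results.

## 2 Normal steps

### 2.1 The linearized violation

Let $U$ be an open convex set on which $A$ is Lipschitz continuous with constant $L>0$. For $x\in U$, define

$$\ell_x(v):=\operatorname{dist}(c(x)+A(x)v,\mathcal K).$$

This function is convex, $\ell_x(0)=r(x)$, and Taylor's theorem gives

$$|r(y)-\ell_x(y-x)|\le\tfrac L2\|y-x\|^2,\qquad x,y\in U.\tag{5}$$

Let $\Pi$ be the projection onto $\mathcal K$, and put

$$\xi(x):=\frac{A(x)^T\big(c(x)-\Pi(c(x))\big)}{r(x)}\ \text{ if } r(x)>0,\qquad \xi(x):=0\ \text{ if } r(x)=0.$$

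On $U\setminus\mathcal F$, the field $\xi$ is the gradient of $r$ and is locally Lipschitz. Its zeros there are the infeasible stationary points. At every $x\in U$, the vector $\xi(x)$ is a subgradient of $\ell_x$ at $0$. Hence

$$r(x)-\ell_x(v)\le\|\xi(x)\|\,\|v\|,\tag{6}$$

and, by (5),

$$r(y)\ge r(x)+\xi(x)^T(y-x)-\tfrac L2\|y-x\|^2,\qquad x,y\in U.\tag{7}$$

### 2.2 Efficient steps

**Definition 1** Let $\omega\in(0,1]$ and $M\ge0$. A step $n_x$ is *$(\omega,M)$-efficient* at $x$ if

$$r(x)-\ell_x(n_x)\ge\omega\Big[r(x)-\ell_x(v)-\tfrac M2\|v\|^2\Big]\quad\text{for all }v\in\mathbb R^n.\tag{8}$$

The step is compared only with what the model can achieve, which may be arbitrarily little. The next lemma shows that several standard steps qualify. By the Levenberg–Marquardt step with parameter $\mu>0$ we mean the minimizer of $\ell_x(v)^2+\mu\|v\|^2$.

**Lemma 1** *Let $x\in U$ be infeasible.*

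(a) *A solution of (2) with $\|n_x\|<\Delta$ is $(1,0)$-efficient.*

(b) *If $M\Delta^2\ge2r(x)$, a step that attains at least the fraction $\eta\in(0,1]$ of the optimal decrease in (2) is $(\eta/2,M)$-efficient.*

(c) *The Levenberg–Marquardt step with $0<\mu\le Mr(x)/2$ is $(1/2,M)$-efficient.*

*Proof* In (a), the step is a local, and hence global, minimizer of $\ell_x$.

In (b) and (c), write $r=r(x)$. Since $\ell_x(n_x)\le r$, we need only consider those $v$ for which the bracket in (8) is positive. For such $v$ we have $\ell_x(v)<r$ and $M\|v\|^2<2r$. Moreover,

$$2r\,(r-\ell_x(n_x))\ge r^2-\ell_x(n_x)^2,\qquad r^2-\ell_x(v)^2\ge r\,(r-\ell_x(v)).$$

In case (b) we have $\|v\|\le\Delta$, so $r^2-\ell_x(n_x)^2\ge\eta\,(r^2-\ell_x(v)^2)$. In case (c) we have $r^2-\ell_x(n_x)^2\ge r^2-\ell_x(v)^2-\frac12Mr\|v\|^2$. In both cases, division by $2r$ gives (8). □

## 3 The error bound

The analysis rests on two assumptions.

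**Assumptions**

H1. The set $U$ is open and convex, and $A$ is Lipschitz continuous on $U$ with constant $L>0$.

H2. There are constants $\omega\in(0,1]$, $M\ge0$ and $\kappa_n>0$ such that every infeasible $x\in U$ has an $(\omega,M)$-efficient step satisfying (3).

These assumptions are in force in Lemmas 2–5. We write

$$\kappa:=\kappa_n/\omega,\qquad\Lambda:=L+M,\qquad T:=1/\Lambda,$$

and

$$W:=\Big\{x\in U:\ r(x)<\min\Big\{\frac1{48\kappa^2\Lambda},\ \Lambda\operatorname{dist}(x,\mathbb R^n\setminus U)^2\Big\}\Big\}.\tag{9}$$

The set $W$ is open and contains $\mathcal F\cap U$. If $U=\mathbb R^n$, it is simply a sublevel set of $r$.

We follow the gradient flow of $r$ for the fixed time $T$. We show that the violation remaining at time $T$, viewed as a function of the starting point, has slope at most a constant times its value. Since it vanishes at feasible starting points, it must vanish around them.

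**Lemma 2** *For all $x,y\in U$,*

$$r(x)-r(y)\le\kappa\,r(x)\|\xi(x)\|+\tfrac\Lambda2\|y-x\|^2.\tag{10}$$

*Proof* This is clear if $x$ is feasible. Otherwise (5), (8), (6) and (3) give

$$
\begin{aligned}
r(x)-r(y)-\tfrac\Lambda2\|y-x\|^2&\le r(x)-\ell_x(y-x)-\tfrac M2\|y-x\|^2\\
&\le\frac{r(x)-\ell_x(n_x)}\omega\le\kappa\,r(x)\|\xi(x)\|.\qquad\square
\end{aligned}
$$

The next lemma collects standard properties of gradient flows (cf. [16]). We include the proof, which is elementary in our setting.

**Lemma 3** *For every $u\in W$ there is a unique Lipschitz curve $x:[0,T]\to U$ with $x(0)=u$ and $\dot x=-\xi(x)$ almost everywhere. For $0\le t'\le t\le T$,*

$$r(x(t'))-r(x(t))=\int_{t'}^t\|\xi(x(\tau))\|^2d\tau\ \ge\ \Lambda\|x(t)-x(t')\|^2.\tag{11}$$

*Any two solutions $x,\tilde x$ of the differential equation in $U$ satisfy*

$$\|x(t)-\tilde x(t)\|\le e^{L(t-t')}\|x(t')-\tilde x(t')\|.\tag{12}$$

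*If $x(T)$ is infeasible, the curve is continuously differentiable and*

$$\|\xi(x(T))\|\le e^{L(T-t)}\|\xi(x(t))\|.\tag{13}$$

*Proof* If $u$ is feasible, take the constant curve. Otherwise, solve the equation in $U\setminus\mathcal F$, where $\xi$ is locally Lipschitz. As long as the solution exists and $t\le T$, the chain rule and the Cauchy–Schwarz inequality give (11).

In particular, $\|x(t)-u\|^2\le r(u)/\Lambda$. By (9), the curve stays in a compact subset of $U$, on which $\xi$ is bounded. It can therefore cease to exist by time $T$ only by converging to a feasible point. In that case we continue it as a constant, and (11) remains true.

Adding (7) to the same inequality with $x$ and $y$ exchanged gives

$$(\xi(x)-\xi(y))^T(x-y)\ge-L\|x-y\|^2.$$

Thus $\frac d{dt}\|x-\tilde x\|^2\le2L\|x-\tilde x\|^2$ almost everywhere. This proves (12) and uniqueness.

If $x(T)$ is infeasible, so is the whole curve, which is then continuously differentiable. Apply (12) to $x(\cdot)$ and $x(\cdot+\epsilon)$ on $[t,T-\epsilon]$, divide by $\epsilon$, and let $\epsilon\downarrow0$. This gives (13). □

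We denote the end point $x(T)$ by $S(u)$.

**Lemma 4** *For every $u\in W$,*

$$\|\xi(S(u))\|\le17\kappa\Lambda\,r(S(u)).$$

*Proof* Put

$$\rho=r(x(T)),\qquad\psi(t)=\|\xi(x(t))\|,\qquad D(t)=r(x(t))-\rho=\int_t^T\psi^2.$$

Apply (10) to the points $x(t)$ and $x(T)$. By (11), its last term is at most $D(t)/2$. Therefore

$$D(t)\le2\kappa\,(\rho+D(t))\,\psi(t),\qquad0\le t\le T.\tag{14}$$

If $\rho=0$, then $\xi(S(u))=0$ and the assertion holds. So suppose that $\rho>0$.

We first show that $D(T/3)\le\rho$. Otherwise $D>\rho$ on $[0,T/3]$, and (14) gives $\psi\ge1/(4\kappa)$ there. Then $r(u)\ge D(0)\ge T/(48\kappa^2)$, which contradicts (9).

Hence $D\le\rho$ on $[T/3,T]$, and (14) gives $D\le4\kappa\rho\,\psi$ on this interval. Wherever $D>0$ in it, we have

$$(1/D)'=\psi^2/D^2\ge(4\kappa\rho)^{-2}.$$

If $D(2T/3)>0$, integration over $[T/3,2T/3]$ yields

$$D(2T/3)\le48\kappa^2\rho^2/T,$$

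and this bound is trivial if $D(2T/3)=0$.

On the other hand, (13) and $LT\le1$ give $\psi(t)\ge e^{-1/3}\psi(T)$ for $t\ge2T/3$. So

$$D(2T/3)\ge\tfrac T3e^{-2/3}\psi(T)^2.$$

The last two displays imply $\psi(T)\le12e^{1/3}\kappa\rho/T\le17\kappa\Lambda\rho$. □

**Lemma 5** *If a connected component $V$ of $W$ contains a feasible point, then $S(u)$ is feasible for all $u\in V$.*

*Proof* Let $G=r\circ S$. By (12), $\|S(u)-S(u')\|\le3\|u-u'\|$, so $G$ is locally Lipschitz on $W$. Inequality (7) at the points $S(u)$ and $S(u')$, together with Lemma 4, gives

$$G(u)-G(u')\le51\kappa\Lambda\,G(u)\|u-u'\|+\tfrac92L\|u-u'\|^2.$$

Let $g$ be the restriction of $G$ to a segment in $W$, parametrized by arc length. Then $g$ is Lipschitz and nonnegative, and $g'\le51\kappa\Lambda g$ almost everywhere. By Gronwall's inequality, $g(0)=0$ implies $g\equiv0$.

The zero set of $G$ is therefore both open and closed in $W$. It contains every feasible point of $W$, so it contains $V$. □

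We can now state the main result.

**Theorem 1** *Suppose that H1 and H2 hold, and let $V$ be a connected component of $W$ that contains a feasible point. Then every infeasible $u\in V$ satisfies*

$$\operatorname{dist}(u,\mathcal F)\le\frac{\kappa\,r(u)}{a(u)},\qquad\|\xi(u)\|\ge\frac{a(u)}\kappa,\tag{15}$$

*where $a(u):=1-2\kappa^2\Lambda r(u)\ge\frac{23}{24}$. In particular, $V$ contains no infeasible stationary point, and the error bound (4) holds at every feasible point of $U$.*

*Proof* Consider the curve starting at $u$. By Lemma 5, we have $\rho=0$ in (14). Thus $\psi(t)\ge1/(2\kappa)$ while $x(t)$ is infeasible, and $\psi(t)=0$ afterwards. It follows that

$$\|x(T)-x(t)\|\le\int_t^T\psi\le2\kappa\int_t^T\psi^2=2\kappa\,r(x(t)).$$

Insert this bound in (10), applied to $x(t)$ and $x(T)$, and divide by $r(x(t))$. While $x(t)$ is infeasible, we obtain

$$\kappa\psi(t)\ge1-2\kappa^2\Lambda\,r(x(t))\ge a(u).$$

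At $t=0$, this is the second inequality in (15). The first follows from

$$\|x(T)-u\|\le\int_0^T\psi\le\frac\kappa{a(u)}\int_0^T\psi^2=\frac{\kappa\,r(u)}{a(u)}.\qquad\square$$

**Corollary 1** *Suppose that H1 holds and $x^*\in\mathcal F\cap U$. Fix $\Delta>0$, $\eta\in(0,1)$ and $\delta\in[1,2]$. The following are equivalent.*

(a) *The error bound (4) holds at $x^*$.*

(b) *H2 holds with $U$ replaced by some ball about $x^*$.*

(c) *For some $\kappa_n$, every infeasible $x$ near $x^*$ has a step that satisfies (3) and attains at least the fraction $\eta$ of the optimal decrease in (2).*

(d) *For some $\kappa_n$, the Levenberg–Marquardt step with $\mu=r(x)^\delta$ satisfies (3) at every infeasible $x$ near $x^*$.*

*Proof* Near $x^*$ we have $r\le\min\{1,\Delta^2\}$. So each of (c) and (d) implies (b), by Lemma 1 with $M=2$. Theorem 1 shows that (b) implies (a).

The remaining implications follow the argument of [13,14]. Assume (a), let $p$ be a feasible point nearest to $x$, and put $v=p-x$. Then $\|v\|=O(r)$, and $\ell_x(v)=O(r^2)$ by (5). The step $v$ decreases the objective of (2) by $\frac12r^2-O(r^4)$, which proves (c).

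The Levenberg–Marquardt step satisfies $\mu\|n_x\|^2\le\ell_x(v)^2+\mu\|v\|^2$. Since $\mu\ge r^2$, this proves (d). □

**Corollary 2** *Suppose that H1 holds and $x^*\in\mathcal F\cap U$. Suppose also that, for a fixed $\Delta>0$, problem (2) has a solution $n_x$ satisfying (3) at every $x$ near $x^*$. Then (4) holds with any $C>\kappa_n$, and the following statements hold.*

(a) *If $x^*$ is a local minimizer of (1), there is a multiplier $\lambda$ in the normal cone of $\mathcal K$ at $c(x^*)$ such that*
$$\nabla f(x^*)+A(x^*)^T\lambda=0,\qquad\|\lambda\|\le\kappa_n\|\nabla f(x^*)\|.$$

(b) *From every starting point near $x^*$, the iteration $x_{k+1}=x_k+n_{x_k}$ converges to a feasible point, with $r(x_{k+1})\le2L\kappa_n^2\,r(x_k)^2$.*

(c) *If $\mathcal K=\{0\}$, every positive singular value of $A(x^*)$ is at least $1/\kappa_n$.*

*Proof* Near $x^*$ we have $\|n_x\|<\Delta$. By Lemma 1(a), Theorem 1 applies on a small ball with $\kappa=\kappa_n$. Since $a(u)\to1$ as $u\to x^*$, we get (4) with any $C>\kappa_n$.

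(a) We use the usual exact penalty argument. Let $\nu>\kappa_n\|\nabla f(x^*)\|$. Comparing $f(x)$ with the value of $f$ at a nearest feasible point shows that $x^*$ locally minimizes $f+\nu r$. By (5) and convexity, $v=0$ minimizes $\nabla f(x^*)^Tv+\nu\ell_{x^*}(v)$. The subdifferential of $\ell_{x^*}$ at $0$ consists of the vectors $A(x^*)^T\lambda$ with $\lambda$ in the normal cone and $\|\lambda\|\le1$. Hence there is a multiplier of norm at most $\nu$. Now let $\nu\downarrow\kappa_n\|\nabla f(x^*)\|$ and pass to a convergent subsequence of multipliers.

(b) Let $p$ be a feasible point nearest to $x$. Since $n_x$ minimizes $\ell_x$, we have from (5) and (15) that

$$r(x+n_x)\le\ell_x(p-x)+\tfrac L2\|n_x\|^2\le\tfrac L2\big(\|p-x\|^2+\|n_x\|^2\big)\le2L\kappa_n^2\,r(x)^2.$$

Near $x^*$, each step thus at least halves $r$, so the steps have total length at most $2\kappa_nr(x_0)$. By induction, the iterates stay near $x^*$, and they converge to a feasible point.

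(c) Let $v$ be a unit vector in the range of $A(x^*)^T$. For small $t>0$, let $p_t$ be a feasible point nearest to $x^*+tv$. Since $\|p_t-x^*\|\le2t$, we have $A(x^*)(p_t-x^*)=O(t^2)$, and hence $v^T(p_t-x^*)=O(t^2)$. Therefore

$$t-O(t^2)\le\|x^*+tv-p_t\|\le(\kappa_n+o(1))\big(t\|A(x^*)v\|+O(t^2)\big).$$

Letting $t\downarrow0$ gives $\|A(x^*)v\|\ge1/\kappa_n$. □

*Remark 1* Part (c) applies at every feasible point near $x^*$. Thus the singular value condition of [6] is necessary for (3) on the feasible set. It is not necessary off the feasible set, as Example 1 below shows.

## 4 Exact steps for equality constraints

In this section, $\mathcal K=\{0\}$ and $c(x^*)=0$. The shortest minimizer of $\ell_x$ is $-A(x)^\dagger c(x)$, where $\dagger$ denotes the pseudo-inverse. We study the condition

$$\|A(x)^\dagger c(x)\|\le\kappa_n\|c(x)\|^\gamma\quad\text{for all $x$ near $x^*$}.\tag{16}$$

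For $\gamma=1$, this is the step hypothesis of Corollary 2. The letter $C$ denotes constants that may change from line to line.

### 4.1 Exponent and smoothness

Write $s>1$ as $s=k+\alpha$ with an integer $k\ge1$ and $\alpha\in(0,1]$. We say that $c$ has *smoothness $s$* if it is of class $C^{k,\alpha}$ near $x^*$. A Lipschitz Jacobian corresponds to $s=2$.

**Lemma 6** *Suppose that $c$ has smoothness $s\ge2$ and that (4) fails at $x^*$. Then there are $\epsilon>0$, infeasible points $x_j\to x^*$ and positive numbers $R_j\to0$ such that*

$$\|A(x_j)^\dagger c(x_j)\|\ge\epsilon\min\Big\{\|c(x_j)\|^{1/2},\ \frac{\|c(x_j)\|^{2/s}}{R_j}\Big\}.$$

*Proof* An orthogonal transformation of $\mathbb R^m$ does not change $\|A^\dagger c\|$. A local $C^1$ change of the variable $x$ changes it by at most a bounded factor, because its derivative maps the two sets of least squares solutions onto each other. Neither operation affects (4).

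Rotate $\mathbb R^m$ so that the range of $A(x^*)$ is spanned by the first coordinate vectors. Use the corresponding components of $c$ as new variables $z$, and complete them by linear coordinates $y$. The inverse function theorem preserves the class $C^{k,\alpha}$, so we may assume that

$$x^*=0,\qquad c(z,y)=(z,\phi(z,y)),\qquad\phi(0)=0,\qquad\phi'(0)=0.$$

The variable $z$ may be absent. If $\phi(0,\cdot)$ vanished near $0$, we would have $\operatorname{dist}((z,y),\mathcal F)\le\|z\|\le\|c(z,y)\|$. Since (4) fails, $\phi(0,\cdot)$ takes nonzero values arbitrarily near $0$.

*Elimination of $z$.* Near the origin, $\|\phi_z\|\le1$ and the map $z\mapsto\phi_z^T\phi$ has Lipschitz constant at most $1/2$. Thus $\|c\|^2$ is strongly convex in $z$. For small $y$, let $z(y)$ be its unique minimizer in a fixed small closed ball, and put $\rho(y)=\|c(z(y),y)\|$. Then

$$\|z(y)\|\le\rho(y)\le\|\phi(0,y)\|\le\|\phi(z(y),y)\|+\|z(y)\|\le2\rho(y).\tag{17}$$

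In particular, $z(y)$ is interior to the ball. Because the minimizer is unique, Danskin's theorem shows that $\rho^2$ is differentiable, with gradient equal to the $y$-gradient of $\|c\|^2$ at $(z(y),y)$. Whenever $\rho(y)>0$, we therefore have

$$A^Tc=(0,\ \rho(y)\nabla\rho(y))\quad\text{at }(z(y),y).\tag{18}$$

*Choice of a point.* We use a weighted maximum, a device familiar from blow-up arguments (cf. [17]). For small $R>0$, let $\bar y$ maximize $(R-\|y\|)\rho(y)$ over $\|y\|\le R$. The maximum is positive and $\rho(0)=0$, so $0<\|\bar y\|<R$. Put

$$d=R-\|\bar y\|,\qquad w=\bar y/\|\bar y\|,\qquad\bar\rho=\rho(\bar y),\qquad\bar x=(z(\bar y),\bar y).$$

The first order condition at the maximum reads

$$\nabla\rho(\bar y)=(\bar\rho/d)\,w.\tag{19}$$

By maximality and (17), the curve $\varphi(t)=\phi(0,tw)$ satisfies $\|\varphi(t)\|\le4\bar\rho$ for $0\le t\le\|\bar y\|+d/2$. This interval has length at least $R/2$ and contains $\bar t=\|\bar y\|$.

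*A bound of Landau–Kolmogorov type.* Let $\delta=\min\{R/4,\bar\rho^{1/s}\}$. On an interval of length $\delta$ with end point $\bar t$, the Taylor polynomial of degree $k$ of $\varphi$ at $\bar t$ is bounded by $4\bar\rho+C\delta^s\le C\bar\rho$. Rescale this interval to unit length and use the equivalence of norms on polynomials of degree at most $k$. This gives $\|\varphi'(\bar t)\|\le C\bar\rho/\delta$.

Put $v=(0,w)$. Since $\phi'$ is Lipschitz and $\|z(\bar y)\|\le\bar\rho$, we obtain

$$\|A(\bar x)v\|\le\|\varphi'(\bar t)\|+C\bar\rho\le C\bar\rho/\delta.\tag{20}$$

The constants are independent of $R$.

*Length of the step.* Evaluate $A$ and $c$ at $\bar x$, and let $P=AA^\dagger$ be the orthogonal projection onto the range of $A$. By (18) and (19), we have $c^TAv=\|A^Tc\|=\bar\rho^2/d>0$. Also,

$$\frac{(c^TAv)^2}{\|Av\|^2}\le\|Pc\|^2=(A^Tc)^TA^\dagger c\le\|A^Tc\|\,\|A^\dagger c\|.$$

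Together with (20) and $d\le R$, this yields

$$\|A^\dagger c\|\ge\frac{\bar\rho^2}{d\,\|Av\|^2}\ge\frac{\delta^2}{CR}\ge\frac1C\min\Big\{R,\frac{\bar\rho^{2/s}}R\Big\}.$$

Finally, $\bar\rho\le\|\phi(0,\bar y)\|\le CR^2$, so $R\ge\bar\rho^{1/2}/C$. Since $\|c(\bar x)\|=\bar\rho$ and $\bar x\to0$ as $R\to0$, the lemma follows. □

**Theorem 2** *Let $s>1$ and $0<\gamma\le1$. Condition (16) implies the error bound (4), for all maps $c$ of smoothness $s$ in all dimensions, if and only if*

$$\gamma>\tfrac12\qquad\text{and}\qquad s\gamma\ge2.$$

*Moreover, if $c$ has smoothness $4$, then $\|A(x)^\dagger c(x)\|=o(\|c(x)\|^{1/2})$ as $x\to x^*$ already implies (4).*

*Proof* Let $\gamma>1/2$ and $s\gamma\ge2$, so that $s\ge2$. If (4) fails, Lemma 6 gives points at which $\|A^\dagger c\|/\|c\|^\gamma\to\infty$, and (16) fails as well. The last assertion follows from Lemma 6 with $s=4$.

If $\gamma\le1/2$, the function $c(t)=t^2$ satisfies (16) but not (4) at $0$.

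Now let $s\gamma<2$. Choose $q>0$ so large that $p:=(2q+1)/\gamma\ge s(q+1)$, and consider the spiral

$$c(t)=t^p(\cos t^{-q},\ \sin t^{-q})\ \text{ for }t>0,\qquad c(t)=0\ \text{ for }t\le0.$$

For $0<t\le1$ we have $\|c^{(j)}(t)\|\le C_jt^{p-j(q+1)}$. Hence $c$ is $k$ times continuously differentiable, and

$$\|c^{(k)}(t)\|\le Ct^{\alpha(q+1)},\qquad\|c^{(k+1)}(t)\|\le Ct^{(\alpha-1)(q+1)}.$$

Let $0\le t'<t\le1$. If $t-t'\ge t^{q+1}/2$, use the first bound. Otherwise $t'\ge t/2$, and we integrate the second bound. In both cases $\|c^{(k)}(t)-c^{(k)}(t')\|\le C(t-t')^\alpha$, so $c$ has smoothness $s$.

For $t>0$,

$$|A^\dagger c|=\frac{pt^{2p-1}}{p^2t^{2p-2}+q^2t^{2p-2q-2}}\le\frac p{q^2}\,t^{2q+1}=\frac p{q^2}\|c(t)\|^\gamma.$$

Thus (16) holds. But $\operatorname{dist}(t,\mathcal F)=t$ and $\|c(t)\|=t^p$ with $p>1$, so (4) fails. □

*Remark 2* Taking $\gamma=1$ shows that Lipschitz continuity in H1 cannot be weakened to Hölder continuity with any exponent below one. For the spiral, the origin minimizes $f(t)=-t$ over the feasible set and has no multiplier. Variables on which $c$ does not depend can be added if one wants $m\le n$.

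### 4.2 Singular values off the feasible set

By a *reformulation* of $c$ we mean a map $\Phi\circ c$, where $\Phi$ is a $C^2$ diffeomorphism between neighbourhoods of $0\in\mathbb R^m$ with $\Phi(0)=0$. A reformulation preserves (4), but it can destroy (16), as Example 2 shows. We now characterize the cases in which this does not happen.

**Theorem 3** *Suppose that $A$ is Lipschitz continuous near $x^*$. The following are equivalent.*

(a) *Every reformulation of $c$ satisfies (16) with $\gamma=1$ and some constant.*

(b) *The error bound (4) holds, and there is an $\epsilon>0$ such that, for all $x$ near $x^*$, every positive singular value of $A(x)$ is at least $\epsilon\|c(x)\|$.*

*Proof* Write $r=\|c(x)\|$. The singular value condition says that $r\|A^\dagger\|$ is bounded.

Assume (b), and let $p$ be a feasible point nearest to $x$. Then $\|x-p\|=O(r)$ and $c=A(x-p)+O(r^2)$. Hence

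$$\|A^\dagger c\|\le\|x-p\|+O(\|A^\dagger\|r^2)=O(r).$$

A reformulation multiplies $A$ on the left by a bounded matrix with bounded inverse. This keeps the null space and changes the smallest positive singular value by at most a bounded factor. So every reformulation also satisfies (b), and (a) follows.

Assume (a). Corollary 2 gives (4). Let $b$ be a coordinate unit vector of $\mathbb R^m$, and consider the reformulation $\tilde c=c+\|c\|^2b$. With $J=I+2bc^T$ and $\beta=1/(1+2c^Tb)$, direct calculation gives

$$\tilde A=JA,\qquad\tilde c=J(c-\beta r^2b).$$

Put $\tilde n=-\tilde A^\dagger\tilde c$ and $w=c-\beta r^2b+A\tilde n$. Then $Jw=\tilde c+\tilde A\tilde n$ is the least squares residual. Comparison with the step to a nearest feasible point shows that $w=O(r^2)$.

The normal equations $A^TJ^TJw=0$ imply $A^\dagger J^TJw=0$. Since $J=I+O(r)$, we get

$$A^\dagger w=A^\dagger(I-J^TJ)w=O(\|A^\dagger\|r^3).$$

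The vector $\tilde n$ is orthogonal to the common null space of $A$ and $\tilde A$. Therefore

$$A^\dagger w=A^\dagger c-\beta r^2A^\dagger b+\tilde n.$$

By (a), both $A^\dagger c$ and $\tilde n$ are $O(r)$. It follows that $r^2\|A^\dagger b\|\le C(r+\|A^\dagger\|r^3)$. Summing over the $m$ coordinate vectors gives

$$r^2\|A^\dagger\|\le C(r+\|A^\dagger\|r^3).$$

For small $r>0$, the last term can be absorbed on the left. Thus $r\|A^\dagger\|$ is bounded. □

## 5 Examples

In this section, subscripts on $x$ denote coordinates.

**Example 1** (*The rank need not be constant.*) Let $c(x)=(e^{x_1}-1)(1,x_2)^T$. The Jacobian has rank one on the feasible line $x_1=0$ and rank two elsewhere. The exact step is $(e^{-x_1}-1,0)$, so (3) holds near every feasible point.

This example also shows that (3) cannot replace the full rank assumption A5 in the convergence theorem of [6]. Take $f=x_2^2$ and start that algorithm at $(a,b)$, with $b\ne0$ and $a>0$ small. There is no tangent step, and the normal step maps $x_1$ to $x_1-1+e^{-x_1}\in(0,x_1^2/2)$. Every iteration is $h$-type in the sense of [6] and is accepted. The limit $(0,b)$ is not a KT point.

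**Example 2** (*For exact steps, (3) is stronger than (4).*) For $c=(x_1,\ x_1x_2^2)$, the step $(-x_1,0)$ solves the linearized equations, so (3) holds with $\kappa_n=1$. The reformulation $(x_1,\ x_1x_2^2+x_1^2)$ satisfies (4) at the origin. For $x_1x_2\ne0$, its pseudo-inverse step is $(-x_1,\ x_1/(2x_2))$, which is unbounded near the origin. Together with Example 1 and Corollary 2, this places (3) for exact steps strictly between constant rank and the error bound.

**Example 3** (*Cauchy decrease is not enough.*) Let $c=(x_1,x_2^2)$, for which (4) fails at the origin. Near the origin, $\|A\|=1$. The step $-A^Tc$ satisfies (3) and decreases the objective of (2) by at least $\frac12\|A^Tc\|^2$. So efficiency in H2 cannot be replaced by the standard Cauchy estimate.

Likewise, Corollary 1 fails for $0<\delta<1$. Take $c(t)=t^p$ with an integer $p\ge1/(1-\delta)$. For $|t|\le1$, the Levenberg–Marquardt step has length at most $p|t|^{2p-1-\delta p}\le p|c(t)|$, although (4) fails.

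**Example 4** (*One run is not enough.*) Let $c=x_1x_2$ and $f=\frac14\|x\|^2$. With the identity as Hessian approximation and a starting point $(a,0)$ with $a\ne0$ small, the algorithm of [6] generates the feasible points $(2^{-k}a,0)$. All normal steps are zero, so (3) holds along the run. Yet (4) fails at the limit.

**Example 5** (*The constants in Theorem 1.*) The map $c(t)=t/\kappa$, with the steps $-\omega t$, shows that the factor $\kappa$ in (15) cannot be reduced.

For $c(t)=(\sin t,\ 1-\cos t)$ and pseudo-inverse steps, we have $\kappa=\Lambda=1$, and $t=\pi$ is an infeasible stationary point with $r=2$. So the number $1/48$ in (9) cannot be replaced by any number greater than $2$.

Finally, $c(t)=(t,\epsilon)$ with small $\epsilon>0$ satisfies H1 and H2 and has an infeasible stationary point in $W$. So the component $V$ must be assumed to contain a feasible point.
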